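# Reconciled discriminant analysis and the price of exact fusion

Claude

*Autonomous unpublished manuscript*

## Summary

In a $K$-class discriminant problem with $p$ variables, a variable may be informative for some pairs of classes and not for others. We ask whether one fitted model can estimate every pairwise discriminant direction as accurately as a method designed for that pair alone. For Gaussian classes with a known common covariance matrix, we show that arbitrary pairwise estimators can be replaced by the contrasts of a single model, using $m$ further observations per class. The risk of each pair increases by at most $8(\log K)/m$, and this order is optimal. For an unknown covariance matrix with bounded eigenvalues, and squared Mahalanobis distances at most a small multiple of $m/\log(pK)$, we give a procedure based on convex minimization. Its error bound for each sufficiently sparse pair involves only that pair's sparsity and separation. Exact zeros are more costly. For identity covariance, suppose that one model inflates pair-specific model sizes by a factor $A$ and pair-specific risks by a factor $B$. Up to powers of $\log(pK)$, this can be achieved uniformly in the class means if and only if $AB\geq p$ or $AB^2\geq K^2$.

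*Some key words:* Adaptive estimation; Linear discriminant analysis; Oracle inequality; Pairwise fusion; Variable selection.

## 1. Introduction

Classification problems with many classes are seldom uniformly sparse. Two subtypes of one disease may differ in a few genes, while tissues from different lineages differ in thousands. Guo (2010) and Xu et al. (2015) therefore proposed fitting a single discriminant model in which each pair of classes has its own informative variables. Xu et al. (2015) allowed for correlation and proved consistency, with selection consistency under a minimum signal condition. Their theory requires fewer variables than observations, and their optimality result concerns two classes.

Behind these proposals lies a question that is not tied to any penalty. Let $\beta_{kl}$ be the discriminant direction for classes $k$ and $l$, with $s_{kl}$ nonzero elements. From $m$ observations per class it can be estimated with squared error of order $s_{kl}(\log p)/m$ when the separation is bounded (Cai & Liu, 2011; Cai & Zhang, 2019). Estimates from a single model must also satisfy
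$$
\hat\beta_{kl}+\hat\beta_{lr}=\hat\beta_{kr}, \tag{1}
$$
a property that we call coherence. Can a coherent estimator give every pair (a) its own rate of convergence, and (b) its own small set of variables, when the $s_{kl}$ are unknown and unequal?

Existing theory does not settle (a). Bounds for jointly penalized methods depend on the number of variables informative for at least one pair (Mai et al., 2019; Gaynanova, 2020). Methods that compare each class with a baseline (Cai & Zhang, 2019; Fang et al., 2023) control the pair $(k,l)$ through $s_{1k}+s_{1l}$. Both quantities can be of order $p$ when $s_{kl}=1$. For multitask regression, Li & Li (2026) obtained optimal bounds for pairwise fusion in terms of the total error and the total number of exceptional coefficients. Pairwise methods (Pan et al., 2016) need not satisfy (1), and pairwise coupling (Hastie & Tibshirani, 1998) does not guarantee that accurate comparisons survive being combined with inaccurate ones.

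In this paper we show that (a) is possible. Our procedure takes one pilot estimate per pair and returns a coherent estimate that is nearly as accurate as every pilot, without being told which pilots are good. We also show that rules which fuse classes one variable at a time lose a factor of at least $\min(p,K^2)$, up to a logarithm. Finally, for identity covariance, we determine the trade-off between (a) and (b) over all coherent estimators, up to logarithmic factors.

The construction draws on ideas from other areas. Bickel & Ritov (2003) asked when one estimator can be plugged into many functionals. The closest result known to us is that of Bousquet et al. (2019, 2021), who found a distribution almost as close as the truth, in total variation, to each of finitely many references. Here each reference concerns a different projection of the parameter, and the covariance matrix may be unknown. Balancing a weighted family of criteria comes from sequential prediction with specialists and with several loss functions (Freund et al., 1997; Chernov & Vovk, 2009). Linear multiplicative updates were studied by Cesa-Bianchi et al. (2007), and averaging of sequential estimates by Juditsky et al. (2008), among others.

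## 2. Methodology

### 2·1. Model and notation

Let $X\mid Y=k\sim N_p(\mu_k,\Sigma)$ for $k=1,\ldots,K$, where $p,K\geq2$. Put $\Omega=\Sigma^{-1}$ and $\beta_k=\Omega(\mu_k-\mu_1)$. The log density ratio of class $k$ to class 1 is
$$
g_k(x)=\beta_k^{\rm T}(x-\mu_k)+\tfrac12\beta_k^{\rm T}\Sigma\beta_k .
$$
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|b\|_\Sigma^2=b^{\rm T}\Sigma b$, and $\|b\|_0$ for the number of nonzero elements of $b$.

For a pair $e=(k,l)$ with $k<l$, and any vectors $b_1,\ldots,b_K$, write $b_e=b_{kl}=b_k-b_l$. Thus $\beta_e=\Omega(\mu_k-\mu_l)$. As in equation (1) of Xu et al. (2015), variable $j$ is informative for the pair $e$ when $\beta_{ej}\neq0$. Define
$$
s_e=\|\beta_e\|_0,\qquad \Delta_e=\|\beta_e\|_\Sigma,\qquad L=\log(pK).
$$
An estimator is coherent if it has the form $\hat\beta_e=\hat\beta_k-\hat\beta_l$. Pilot estimates, denoted by $a_e$, need not have this form.

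Suppose that each class has at least $6m$ independent observations. Form three blocks, each containing $m$ couples $(X_{tk},X'_{tk})$ from every class. Within a block let
$$
U_{tk}=\frac{X_{tk}+X'_{tk}}2,\qquad Z_{tk}=\frac{X_{tk}-X'_{tk}}{\sqrt2},\qquad S_t=\frac1K\sum_{k=1}^KZ_{tk}Z_{tk}^{\rm T}\qquad(t=1,\ldots,m).
$$
The vectors $U_{tk}\sim N_p(\mu_k,\Sigma/2)$ and $Z_{tk}\sim N_p(0,\Sigma)$ are independent. From now on $U_{tk}$ and $S_t$ refer to the second block, while $\bar U_k^{(i)}$ and $\bar S^{(i)}$ are the averages over $t$ in block $i$.

### 2·2. Reconciled discriminant analysis

The first block supplies pilots $a_e$, for example those of §4. The second block reconciles them. Let $\kappa_1$ and $\kappa_2$ be lower and upper bounds on the eigenvalues of $\Sigma$, and set
$$
\lambda=(L/m)^{1/2},\qquad \rho(x)=(\lambda^2+\|x\|^2)^{1/2}-\lambda,\qquad
\eta_e=\frac{\kappa_1^{1/2}\lambda}{8\kappa_2(1+\|a_e\|^2/K)^{1/2}} .
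$$
Start with weights $w_{1e}=K^{-2}$. For $t=1,\ldots,m$, let $b_t=(b_{t1},\ldots,b_{tK})$ minimize
$$
\sum_e w_{te}\exp\{\kappa_1\eta_e\,\rho(b_e-a_e)\} \tag{2}
$$
subject to $b_1=0$. Under this constraint the criterion is smooth, strictly convex and coercive. Compute
$$
y_{te}=\kappa_1\eta_e\rho(b_{te}-a_e),\qquad u_{te}=\nabla\rho(b_{te}-a_e),\qquad z_{te}=\eta_eu_{te}^{\rm T}(S_ta_e-U_{te}),
$$
and update the weights by
$$
w_{t+1,e}=w_{te}\exp(y_{te})\,\psi(z_{te}),\qquad \psi(z)=\max(1+z,1/2). \tag{3}
$$
The estimator is $\hat\beta_k=m^{-1}\sum_t b_{tk}$. The third block supplies the intercepts, and $x$ is assigned to the class that maximizes
$$
\hat g_k(x)=\hat\beta_k^{\rm T}(x-\bar U_k^{(3)})+\tfrac12\hat\beta_k^{\rm T}\bar S^{(3)}\hat\beta_k , \tag{4}
$$
with ties resolved in favour of the smaller index.

*Remark 1.* The factor $\exp(y_{te})$ gives more weight to a pair whose pilot has been overruled. The factor $\psi(z_{te})$ takes weight away when fresh data support overruling it. The procedure never estimates the size of a pilot's error, which is difficult in high dimensions. It measures that error in only one direction per round.

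## 3. Theoretical properties

All results are nonasymptotic, and the proofs are in the Appendix. The positive constants $c$, $C$, $C_0$ and $C_1$ depend at most on $\kappa_1$ and $\kappa_2$, and $c$ and $C$ may change between occurrences. The following conditions are used only in Theorems 1 and 2.

*Condition 1.* The eigenvalues of $\Sigma$ lie in $[\kappa_1,\kappa_2]$, for known positive constants $\kappa_1$ and $\kappa_2$.

*Condition 2.* For a known $D\geq1$ and a sufficiently large $C_0\geq 1$, we have $\max_e\Delta_e\leq D$ and $m\geq C_0D^2L$.

Neither $\Omega$ nor the means need be sparse, and no minimum signal strength is assumed. Let $D_0=D\kappa_1^{-1/2}$, so that $\|\beta_e\|\leq D_0$, and let
$$
\lambda_e^2=(1+\Delta_e^2/K)L/m .
$$

**Theorem 1.** *Suppose that Conditions 1 and 2 hold.*

(i) *Let the pilots be independent of the second block and satisfy $\|a_e\|\leq D_0$. With probability at least $1-(pK)^{-1}$, simultaneously for all pairs,*
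$$
\|\hat\beta_e-\beta_e\|\leq C(\|a_e-\beta_e\|+\lambda_e).
$$

(ii) *For the pilots of §4, with probability at least $1-C(pK)^{-1}$, simultaneously for all pairs with $s_eL\leq cKm$,*
$$
\|\hat\beta_e-\beta_e\|^2\leq C(1+s_e)\Big(1+\frac{\Delta_e^2}{K}\Big)\frac{\log(pK)}{m}. \tag{5}
$$

The bound for one pair is unaffected by the sparsity of the others, which may be dense and impossible to estimate. When $\Delta_e^2\leq K$, its order is $(1+s_e)L/m$. If $1\leq s_e\leq m/L$ and $\log(p/s_e)$ is of order $L$, this is the minimax rate for that pair alone, even with $\Sigma=I$ known. Indeed, making all class means but one zero gives the sparse normal means problem (see Raskutti et al., 2011).

We next consider classification with equal prior probabilities. Conditionally on the training data, let $R_e$ be the error rate of (4) when the choice is restricted to the two classes in $e$. Its optimal value is $R_e^*=\Phi(-\Delta_e/2)$, where $\Phi$ is the standard normal distribution function. Let $R$ and $R^*$ be the corresponding $K$-class error rates.

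**Theorem 2.** *Suppose that Conditions 1 and 2 hold and that the pilots of §4 are used. With probability at least $1-C(pK)^{-1}$,*
$$
R_e/R_e^*-1\leq CD^2(1+s_e)\lambda_e^2
$$
*simultaneously for all pairs with $\Delta_e\geq1$ and $D^2(1+s_e)\lambda_e^2\leq c$. Moreover, $R-R^*\leq(2/K)\sum_e(R_e-R_e^*)$ always holds.*

For bounded $D$, one set of linear scores thus gives each such pair an excess error of order $(1+s_e)L/m$. When $\log K=O(\log p)$, this is the two-class rate of Cai & Zhang (2019). The factor $D^2$ comes from the intercepts, and we do not claim that it is sharp.

When the covariance matrix is known, the conditions can be dropped and the leading constant is one. This follows from a general fact about Gaussian means.

**Theorem 3.** *Let $V\sim N_d(\theta,I)$.*

(i) *Given convex functions $F_1,\ldots,F_M$ on $\mathbb R^d$ with Lipschitz constants $\sigma_1,\ldots,\sigma_M$, there is an estimator $\hat\theta(V)$ such that, for all $\theta$ and $i$,*
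$$
E\{F_i(\hat\theta)\}\leq F_i(\theta)+\sigma_i\{2\log(M+1)\}^{1/2}.
$$

(ii) *Given matrices $H_1,\ldots,H_M$ and vectors $a_1,\ldots,a_M$, there is an estimator $\hat\theta(V)$ such that, for all $\theta$ and $i$,*
$$
E\|H_i\hat\theta-H_i\theta\|^2\leq\|a_i-H_i\theta\|^2+2\|H_i\|^2\log(M+1).
$$

Neither bound involves $d$. In (i), one may take $F_i(x)$ to be the distance from $H_ix$ to $a_i$ in any norm. The expected error of $H_i\hat\theta$ in that norm is then at most twice the error of $a_i$, plus the stated remainder.

**Corollary 1.** *Let $\Sigma$ be any known positive-definite matrix. Suppose that, independently of arbitrary pilots $a_{kl}$, there are $m_k\geq1$ observations from class $k$. Then there is a coherent estimator such that, for all class means and all pairs,*
$$
E\|\hat\beta_{kl}-\beta_{kl}\|_\Sigma^2\leq E\|a_{kl}-\beta_{kl}\|_\Sigma^2+4(m_k^{-1}+m_l^{-1})\log K. \tag{6}
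$$
*Conversely, let $\Sigma=I$, $m_k=m$ and $p\geq K\geq5$. There are nonrandom pilots for which every coherent estimator has, for some class means and some pair with $a_e=\beta_e$, risk at least $\log(K-1)/(128m)$.*

We now turn to fusion. For the rest of this section, $\Sigma=I$ is known and there are exactly $m\geq2$ observations per class. For $A,B\geq1$, consider the requirements that, for all class means and all pairs,
$$
E\|\hat\beta_e\|_0\leq A(1+s_e), \tag{7}
$$
$$
E\|\hat\beta_e-\beta_e\|^2\leq B(1+s_e)L/m. \tag{8}
$$
Corollary 1 with soft-thresholded pilots gives (8) with $B$ an absolute constant.

Call an estimator variablewise if, for each $j$, the vector $(\hat\beta_{1j},\ldots,\hat\beta_{Kj})$ depends only on the observations of variable $j$. Criterion (3) of Xu et al. (2015), with $\Omega$ fixed at $I$ and a nonrandom tuning parameter, gives such an estimator. So do its versions with nonconvex fusion penalties, or with adaptive weights computed from the same variable.

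**Theorem 4.** *A coherent variablewise estimator that satisfies (8) has*
$$
BL\geq\min\{p/12,\,(K-1)^2/8\}.
$$

Information must therefore be shared between variables even when they are independent. Sharing restores accuracy, but the next theorem shows that no coherent method can also keep the fitted directions as sparse as the true ones.

**Theorem 5.** *Let $\Gamma=\max(AB/p,\,AB^2/K^2)$. There are absolute constants $c$ and $C$ such that:*

(i) *if a coherent estimator, possibly randomized, satisfies (7) and (8), then $\Gamma\geq cL^{-4}$;*

(ii) *if $\Gamma\geq1$, then a randomized coherent estimator satisfies (7) and (8) with $CA$ and $CB$ in place of $A$ and $B$.*

Up to powers of $L$, optimal accuracy requires model sizes inflated by $\min(p,K^2)$. Model sizes of the correct order require risks inflated by $\min(p,K)$. Part (i) covers data-driven tuning and methods that estimate $\Omega$.

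*Remark 2.* Theorem 5 does not contradict the selection consistency in Xu et al. (2015), which assumes that nonzero differences are large. The obstruction is a chain of classes whose neighbours cannot be told apart although its ends can. Fusing all neighbours would, by (1), fuse the ends.

## 4. Implementation and tuning parameter selection

Our pilots use the linear program of Cai & Liu (2011), with a tolerance chosen separately for each pair. Put $N=Km$. For $\nu\geq K^{1/2}$, let $a_e(\nu)$ minimize $\|b\|_1$ subject to
$$
\|\bar S^{(1)}b-\bar U_e^{(1)}\|_\infty\leq C_1\nu(L/N)^{1/2}, \tag{9}
$$
where $C_1$ is sufficiently large. Set $a_e(\nu)=0$ if (9) is infeasible. The full procedure is as follows.

*Step 1.* For each pair, start at $\nu=\max(K^{1/2},D_0)$. Halve $\nu$ as long as $\nu\geq2K^{1/2}$ and $\|a_e(\nu)\|\leq\nu/4$.

*Step 2.* Let $a_e$ be the projection of the final $a_e(\nu)$ on the ball $\{b:\|b\|\leq D_0\}$.

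*Step 3.* Run (2) and (3) for $t=1,\ldots,m$, and average the minimizers.

*Step 4.* Form the scores (4).

No step uses $s_e$ or $\Delta_e$. For Theorem 1 one may take the largest admissible value $D=\{m/(C_0L)\}^{1/2}$, since $D$ does not appear in (5). If exact zeros are wanted, either rounding scheme in Lemma A2 can be applied to $\hat\beta_1/\lambda,\ldots,\hat\beta_K/\lambda$.

## Appendix

### Proof of Theorem 1(i)

Condition on the pilots, and let $r_e=\|a_e-\beta_e\|\leq2D_0$. Fix a round $t$, condition on the earlier rounds, and suppress $t$. Then $b$, $w_e$, $y_e$ and $u_e$ are fixed, and $\|u_e\|\leq1$. The mean of $z_e$ is $\bar z_e=\eta_eu_e^{\rm T}\Sigma(a_e-\beta_e)$, so
$$
|\bar z_e|\leq\eta_e\kappa_2r_e\leq\lambda D/4\leq1/4 .
$$
By the formula for Gaussian fourth moments,
$$
\operatorname{var}(z_e)\leq\eta_e^2(\kappa_2+2\kappa_2^2\|a_e\|^2/K)\leq\tau,
$$
where $\tau=C\lambda^2$ does not depend on $e$.

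Criterion (2) is unchanged by a common shift of the $b_k$. Its derivative at the minimizer therefore vanishes in every direction $(v_1,\ldots,v_K)$:
$$
\sum_ew_e\exp(y_e)\,\eta_eu_e^{\rm T}v_e=0 .
$$
Take $v_k=\Sigma(b_k-\beta_k)$, so that $v_e=\Sigma(b_e-a_e)+\Sigma(a_e-\beta_e)$. Since
$$
\nabla\rho(x)^{\rm T}\Sigma x\geq\kappa_1\|x\|^2(\lambda^2+\|x\|^2)^{-1/2}\geq\kappa_1\rho(x),
$$
we obtain
$$
\sum_ew_e\exp(y_e)(y_e+\bar z_e)\leq0. \tag{A1}
$$

We need two bounds on $\psi$. First, $\psi(z)=1+z+(-z-1/2)_+$, and
$$
(-z_e-1/2)_+\leq(|z_e-\bar z_e|-1/4)_+\leq(z_e-\bar z_e)^2 .
$$
Hence $E\psi(z_e)\leq1+\bar z_e+\tau$. By (A1), the conditional mean of the total updated weight is at most
$$
\sum_ew_e\exp(y_e)(1-y_e+\tau)\leq\exp(\tau)\sum_ew_e . \tag{A2}
$$
Second, $1/\psi(z)\leq1-z+2z^2$ for all $z$. For $z\geq-1/2$ this follows from $1/(1+z)=1-z+z^2/(1+z)$, and for $z<-1/2$ the right-hand side exceeds 2. Consequently
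$$
E\{1/\psi(z_e)\}\leq1+\tfrac32|\bar z_e|+2\tau\leq\exp(\tfrac32\eta_e\kappa_2r_e+2\tau). \tag{A3}
$$

The initial weights sum to less than one. Iterate (A2) and (A3) over $t$ and apply Markov's inequality. With probability at least $1-K^2\exp(-3L)\geq1-(pK)^{-1}$, for all $e$,
$$
\log w_{m+1,e}\leq m\tau+3L,\qquad
-\sum_t\log\psi(z_{te})\leq m(\tfrac32\eta_e\kappa_2r_e+2\tau)+3L .
$$
By (3),
$$
\log w_{m+1,e}=-2\log K+\sum_ty_{te}+\sum_t\log\psi(z_{te}).
$$
As $m\tau=CL$, it follows that $\sum_ty_{te}\leq\tfrac32m\eta_e\kappa_2r_e+CL$. Convexity of $\rho$ gives
$$
\|\hat\beta_e-a_e\|\leq\lambda+\rho(\hat\beta_e-a_e)\leq\lambda+\frac{3\kappa_2}{2\kappa_1}r_e+\frac{CL}{m\eta_e}.
$$
Finally, $\|a_e\|\leq\kappa_1^{-1/2}\Delta_e+r_e$ and $\lambda\leq1$, so $L/(m\eta_e)\leq C(\lambda_e+r_e)$. The triangle inequality completes the proof. $\square$

### Proof of Theorem 1(ii)

We omit the block superscript. Each element of $(\bar S-\Sigma)\beta_e$ is an average of $N$ independent centred variables with subexponential norm at most $C\|\beta_e\|$. Also, $\bar U_e-\Sigma\beta_e\sim N_p(0,\Sigma/m)$. Since $L\leq N$, Bernstein's inequality and a union bound show that, with probability at least $1-(pK)^{-1}$,
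$$
\|\bar S\beta_e-\bar U_e\|_\infty\leq C_1\max(K^{1/2},\|\beta_e\|)(L/N)^{1/2}\quad\text{for all }e .
$$
Theorem 1 of Raskutti et al. (2010) applies to the second moment matrix of $N$ independent $N_p(0,\Sigma)$ vectors. It states that, with probability at least $1-C\exp(-cN)$,
$$
(h^{\rm T}\bar Sh)^{1/2}\geq\tfrac14\|h\|_\Sigma-9\Big(\frac{\max_j\Sigma_{jj}\,\log p}{N}\Big)^{1/2}\|h\|_1\quad\text{for all }h. \tag{A4}
$$
For large $C_0$, the failure probability is at most $C(pK)^{-1}$. We work on the intersection of these events.

Let $s_eL\leq cN$ and $\nu\geq\max(K^{1/2},\|\beta_e\|)$. Then $\beta_e$ satisfies (9), so $\|a_e(\nu)\|_1\leq\|\beta_e\|_1$. Hence $h=a_e(\nu)-\beta_e$ obeys
$$
\|h\|_1\leq2s_e^{1/2}\|h\|,\qquad h^{\rm T}\bar Sh\leq2C_1\nu(L/N)^{1/2}\|h\|_1 .
$$
For small $c$, (A4) gives $h^{\rm T}\bar Sh\geq\kappa_1\|h\|^2/64$, and therefore
$$
\|a_e(\nu)-\beta_e\|\leq C\nu(s_eL/N)^{1/2}\leq\nu/8. \tag{A5}
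$$

The inequality $\nu\geq\max(K^{1/2},\|\beta_e\|)$ holds at the start of Step 1. Halving preserves it, because $\|a_e(\nu)\|\leq\nu/4$ and (A5) imply $\|\beta_e\|\leq3\nu/8$. At termination either $\nu<2K^{1/2}$ or $\|\beta_e\|\geq\nu/8$, so $\nu^2\leq C(K+\Delta_e^2)$. The projection in Step 2 does not increase the error. Thus $\|a_e-\beta_e\|^2\leq Cs_e\lambda_e^2$, and part (i) gives (5). $\square$

### Proof of Theorem 2

Let $h_k=\hat\beta_k-\beta_k$, so that $h_1=0$. On the event in Theorem 1(i), $\|h_k\|+\|\hat\beta_k\|\leq CD$ for all $k$. Using $\Sigma\beta_k=\mu_k-\mu_1$, we have
$$
\hat g_k(x)-g_k(x)=h_k^{\rm T}(x-\mu_1)+\tfrac12\|h_k\|_\Sigma^2+\zeta_k,
$$
where
$$
\zeta_k=-\hat\beta_k^{\rm T}(\bar U_k^{(3)}-\mu_k)+\tfrac12\hat\beta_k^{\rm T}(\bar S^{(3)}-\Sigma)\hat\beta_k .
$$
The quadratic part of $\zeta_k-\zeta_l$ is $\hat\beta_e^{\rm T}(\bar S^{(3)}-\Sigma)(\hat\beta_k+\hat\beta_l)/2$. Condition on the first two blocks. Gaussian and Bernstein bounds give, with probability at least $1-(pK)^{-1}$ and for all pairs,
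$$
|\zeta_k-\zeta_l|\leq CD\lambda(1+K^{-1/2}\|\hat\beta_e\|)\leq CD(\lambda_e+\|h_e\|).
$$
At the midpoint $x_0=(\mu_k+\mu_l)/2$ we have $g_k=g_l$. The value of $\hat g_k-\hat g_l$ there is thus
$$
\gamma=h_e^{\rm T}(x_0-\mu_1)+\tfrac12h_e^{\rm T}\Sigma(h_k+h_l)+\zeta_k-\zeta_l,
$$
and $|\gamma|\leq CD(\lambda_e+\|h_e\|)$. The pairs in the statement satisfy the hypothesis of Theorem 1(ii). For them,
$$
\epsilon^2:=\gamma^2+\|h_e\|_\Sigma^2\leq CD^2(1+s_e)\lambda_e^2\leq1/4 .
$$

Write $\Delta=\Delta_e$ and $x=x_0+\Sigma^{1/2}z$, and rotate $z$ so that $g_k-g_l=\Delta z_1$. Then $\hat g_k-\hat g_l=(\Delta+\alpha)z_1+W$, where $|\alpha|\leq\epsilon\leq\Delta/2$. Under either class, $W$ is independent of $z_1$ and has the same normal law, with mean $\gamma$ and variance at most $\|h_e\|_\Sigma^2$. The two rules disagree only when $z_1$ lies in an interval that has one endpoint at zero and length at most $2|W|/\Delta$.

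With $\phi$ the standard normal density, the excess error is the expected integral over this interval of
$$
\tfrac12|\phi(z_1-\Delta/2)-\phi(z_1+\Delta/2)|\leq\phi(\Delta/2)\sinh(\Delta|z_1|/2).
$$
Therefore
$$
R_e-R_e^*\leq\frac{2\phi(\Delta/2)}{\Delta}E(\cosh W-1)\leq\frac{2\phi(\Delta/2)}{\Delta}\{\exp(\epsilon^2/2)-1\}.
$$
For $\Delta\geq1$, the inequality $\Phi(-x)\geq x\phi(x)/(1+x^2)$ gives $2\phi(\Delta/2)/\Delta\leq5R_e^*$. This proves the first assertion.

For the second, let $f_k$ be the class densities. Then $R-R^*$ is the sum over $k\neq l$ of the integral of $(f_k-f_l)/K$ over the set where the Bayes rule chooses $k$ and (4) chooses $l$. The two such sets for a pair $e$ are disjoint. Both lie in the set where the two-class rules disagree, over which $|f_k-f_l|$ integrates to $2(R_e-R_e^*)$. $\square$

### Proof of Theorem 3

Let $V_t=t\theta+W_t$ for $0\leq t\leq1$, where $W_t$ is a standard Brownian motion in $\mathbb R^d$.

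**Lemma A1.** *Let $G_1,\ldots,G_M$ be smooth convex functions whose gradients grow at most linearly, and let $0<\pi<1/M$. There is a process $x_t$, adapted to $V_t$ and defined without reference to $\theta$, such that for all $\theta$ and $i$ we have $E\int_0^1\|x_t\|^2dt<\infty$ and*
$$
E\int_0^1\big\{\nabla G_i(x_t)^{\rm T}(x_t-\theta)-\tfrac12\|\nabla G_i(x_t)\|^2\big\}\,dt\leq\log(1/\pi). \tag{A6}
$$

*Proof.* Add the function $G_0(x)=\|x\|^2/2$. For positive weights $w=(w_0,\ldots,w_M)$, let $x(w)$ minimize the strongly convex function $\sum_{i=0}^Mw_iG_i$. By the implicit function theorem, $x(w)$ is smooth.

Start with $w_i=\pi$ for $i\geq1$ and $w_0=1-M\pi$. Let $\ell_i=\log w_i$ solve
$$
d\ell_i=-\nabla G_i(x_t)^{\rm T}(dV_t-x_t\,dt)-\tfrac12\|\nabla G_i(x_t)\|^2dt,\qquad x_t=x\{w(t)\}.
$$
The coefficients are locally Lipschitz, so there is a unique strong solution up to an explosion time. The laws of the path $V_t$ under different $\theta$ are equivalent, so one functional of the path serves for all $\theta$.

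By Itô's formula, $dw_i=-w_i\nabla G_i(x_t)^{\rm T}(dV_t-x_t\,dt)$. Since $\sum_iw_i\nabla G_i(x_t)=0$, the weights always sum to one, and hence $\ell_i\leq0$. The drift of $\ell_i$ is the integrand in (A6), and its martingale part is $-\int\nabla G_i(x_t)^{\rm T}dW_t$.

Let $\tau_j$ be the smaller of 1 and the first time at which $\|\ell\|\geq j$. The drift of $\ell_0$ is $(\|x_t-\theta\|^2-\|\theta\|^2)/2$. Thus $E\ell_0(\tau_j)\leq0$ implies
$$
E\int_0^{\tau_j}\|x_t-\theta\|^2dt\leq\|\theta\|^2-2\log(1-M\pi).
$$
Linear growth of the gradients and the Itô isometry now give $\sup_jE\|\ell(\tau_j)\|<\infty$. By Markov's inequality, there is almost surely no explosion on $[0,1]$. Letting $j\to\infty$ gives $E\int_0^1\|x_t\|^2dt<\infty$, so all the stochastic integrals have mean zero. Inequality (A6) is then the statement that $E\ell_i(1)\leq0$. $\square$

Define $\hat\theta(V)=E(\int_0^1x_t\,dt\mid V_1=V)$. This does not depend on $\theta$, because given $V_1$ the path is a Brownian bridge. For each convex function $F$ considered below, Jensen's inequality gives $EF(\hat\theta)\leq E\int_0^1F(x_t)\,dt$.

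For (i), rescale so that $\sigma_i=1$, and first suppose that the $F_i$ are smooth. Take $\pi=1/(M+1/2)$, $\eta=\{2\log(1/\pi)\}^{1/2}$ and $G_i=\eta F_i$. By convexity, the integrand in (A6) is at least $\eta\{F_i(x_t)-F_i(\theta)\}-\eta^2/2$. Thus $EF_i(\hat\theta)\leq F_i(\theta)+\eta$. In general, convolution with a narrow Gaussian density approximates $F_i$ uniformly by a smooth convex function with the same Lipschitz bound. The approximation error is absorbed because $\eta<\{2\log(M+1)\}^{1/2}$.

For (ii), rescale so that $\|H_i\|=1$. Take $\pi=1/(M+1)$ and $G_i(x)=\|H_ix-a_i\|^2/2$. With $f=H_ix_t-a_i$, the integrand in (A6) is at least
$$
f^{\rm T}H_i(x_t-\theta)-\tfrac12\|f\|^2=\tfrac12\|H_i(x_t-\theta)\|^2-\tfrac12\|a_i-H_i\theta\|^2 ,
$$
which proves the result. The estimator can be chosen jointly measurable in $V$ and the $a_i$, by treating the latter as constant coordinates of the differential equation. $\square$

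### Proof of Corollary 1

Condition on the pilots. Stack the vectors $m_k^{1/2}\Omega^{1/2}\bar X_k$ to form $V$, where $\bar X_k$ is the sample mean of class $k$. Put $H_{kl}\theta=m_k^{-1/2}\theta_k-m_l^{-1/2}\theta_l$. Then $H_{kl}\theta=\Sigma^{1/2}\beta_{kl}$ and $\|H_{kl}\|^2=m_k^{-1}+m_l^{-1}$. Apply Theorem 3(ii) with the vectors $\Sigma^{1/2}a_{kl}$, and set $\hat\beta_{kl}=\Omega^{1/2}H_{kl}\hat\theta$. Since $M+1\leq K^2$, this gives (6).

For the converse, let $v_2,\ldots,v_K$ be orthonormal and let $\alpha^2=\log(K-1)/(4m)$. Take $a_{1l}=\alpha v_l$, and $a_{kl}=0$ for $k,l\geq2$. Under hypothesis $J\in\{2,\ldots,K\}$, let $\mu_1=\alpha v_J$ and let all other means be zero. The pilot for $(1,J)$ is then exact, as are the pilots not involving class 1.

Suppose that all these pairs have risk at most $r$ under every hypothesis. Coherence gives $\hat\beta_{12}=\hat\beta_{1J}+\hat\beta_{J2}$, so $E_J\|\hat\beta_{12}-\alpha v_J\|^2\leq4r$. Estimating $J$ by the point $\alpha v_l$ nearest to $\hat\beta_{12}$ has error probability at most $8r/\alpha^2$. The Kullback–Leibler divergences between hypotheses equal $m\alpha^2$. By Fano's inequality, the average error probability is at least
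$$
1-\frac{m\alpha^2+\log2}{\log(K-1)}\geq\frac14 .
$$
Hence $r\geq\alpha^2/32$. $\square$

### Proof of Theorem 4

Measure means and estimates in units of $m^{-1/2}$. Let $Q$ be the law of one variable with class means $(1,\ldots,K)$. Let $Q_k$ be the law obtained by changing the mean of class $k+1$ to $k$. The second moment of $dQ/dQ_k$ under $Q_k$ is $\exp(1)<3$.

If every variable has law $Q_k$, then $s_{k,k+1}=0$, so (8) gives $\sum_jE_{Q_k}(\hat\beta_{kj}-\hat\beta_{k+1,j})^2\leq BL$. Summing over $k$, we find a variable $j$ such that
$$
\sum_{k=1}^{K-1}E_{Q_k}(\hat\beta_{kj}-\hat\beta_{k+1,j})^2\leq(K-1)BL/p .
$$
These expectations do not depend on the laws of the other variables. Telescoping and two applications of the Cauchy–Schwarz inequality yield
$$
E_Q|\hat\beta_{1j}-\hat\beta_{Kj}|\leq(K-1)(3BL/p)^{1/2}.
$$
If $BL\leq p/12$, this is at most $(K-1)/2$.

Now give variable $j$ the law $Q$, and give all other variables zero means. Then $s_{1K}=1$, and the true difference in variable $j$ has size $K-1$. Hence (8) implies $(K-1)^2/4\leq2BL$. $\square$

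### Proof of Theorem 5(i)

We again use units of $m^{-1/2}$. Let $q=\lceil100ABL^2\rceil$. If $q>p$, then $AB/p>1/(100L^2)$, which suffices because $L>1$.

Otherwise, let $v$ have $q$ elements equal to $q^{-1/2}$ and the rest zero, and put $\epsilon=1/L$. Let $P$ be the law with $\mu_k=k\epsilon^{1/2}v$ for all $k$. Let $P_k$ be the law obtained by replacing $\mu_{k+1}$ with $\mu_k$. Define $T_k=|v^{\rm T}\hat\beta_{k,k+1}|$, so that
$$
T_k\leq\|\hat\beta_{k,k+1}\|,\qquad T_k\leq(\|\hat\beta_{k,k+1}\|_0/q)^{1/2}\|\hat\beta_{k,k+1}\| .
$$
Under $P_k$ we have $s_{k,k+1}=0$. Thus (7), (8) and the Cauchy–Schwarz inequality give
$$
E_kT_k^2\leq BL,\qquad E_kT_k\leq(ABL/q)^{1/2}.
$$
The likelihood ratio $\Lambda=dP/dP_k$ satisfies $(E_k\Lambda^r)^{1/r}=\exp\{(r-1)\epsilon/2\}$. Hölder's inequality with exponents $1/(1-\epsilon)$, $2/\epsilon$ and $2/\epsilon$ gives
$$
E_PT_k\leq(E_kT_k)^{1-\epsilon}(E_kT_k^2)^{\epsilon/2}(E_k\Lambda^{2/\epsilon})^{\epsilon/2}
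\leq\Big(\frac{ABL}{q}\Big)^{1/2}\Big(\frac qA\Big)^{\epsilon/2}\exp(1).
$$
Since $q/A\leq p\leq\exp(L)$, the right-hand side is at most $5(ABL/q)^{1/2}\leq\epsilon^{1/2}/2$.

By coherence, $E_P|v^{\rm T}\hat\beta_{1K}|\leq(K-1)\epsilon^{1/2}/2$. Under $P$, however, $|v^{\rm T}\beta_{1K}|=(K-1)\epsilon^{1/2}$ and $s_{1K}=q$. Therefore
$$
\frac{(K-1)^2}{4L}\leq E_P\|\hat\beta_{1K}-\beta_{1K}\|^2\leq B(1+q)L\leq102AB^2L^3,
$$
and $AB^2/K^2\geq cL^{-4}$. $\square$

### Proof of Theorem 5(ii)

The next lemma uses two rounding schemes. The first is the standard randomly shifted grid. The second samples the gaps between classes with probabilities proportional to their squares, as Achlioptas & McSherry (2007) did for the entries of a matrix.

**Lemma A2.** *Let $b_1,\ldots,b_K\in\mathbb R^p$ and $t_e=1+\sum_j\min(1,b_{ej}^2)$. If $A,B\geq1$ and $\Gamma\geq1$, there are random vectors $\tilde b_1,\ldots,\tilde b_K$ such that, for all pairs,*
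$$
E\|\tilde b_e\|_0\leq2At_e,\qquad E\|\tilde b_e-b_e\|^2\leq2Bt_e .
$$

*Proof.* First suppose that $AB\geq p$. Put $J=p^{1/2}/A$ and $\tilde b_{kj}=J\lfloor b_{kj}/J+\xi_j\rfloor$, with $\xi_j$ uniform on $[0,1]$. A difference $x=b_{ej}$ is then rounded without bias to an adjacent multiple $\tilde x$ of $J$. Hence
$$
\operatorname{pr}(\tilde x\neq0)=\min(1,|x|/J),\qquad E(\tilde x-x)^2\leq J\min(J,|x|).
$$
At most $t_e$ variables have $|b_{ej}|>1$, and the sum of $|b_{ej}|$ over the others is at most $(pt_e)^{1/2}$. The expected size is therefore at most $t_e+At_e^{1/2}\leq2At_e$. The expected squared error is at most $pt_e/A^2+pt_e^{1/2}/A\leq2Bt_e$.

Now suppose that $AB^2\geq K^2$, and put $\delta_0=(AB)^{-1/2}$. For each variable, sort its $K$ values and modify the consecutive gaps independently. Replace a gap $\delta<\delta_0$ by zero. Replace a gap $\delta\geq\delta_0$ by $\delta/\pi$ with probability $\pi=\min(1,A\delta^2)$, and by zero otherwise. Rebuild the values by cumulative summation.

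Consider two classes whose values differ by $x\geq0$, and let $\tilde x$ be their new difference. The gaps between them sum to $x$, so their squares sum to at most $x^2$. It follows that
$$
\operatorname{pr}(\tilde x\neq0)\leq\min(1,Ax^2)\leq A\min(1,x^2).
$$
Only gaps below $\delta_0$ cause bias. The squared bias is at most $\min(x^2,K^2\delta_0^2)\leq B\min(1,x^2)$.

Each remaining gap contributes at most $1/A$ to the variance, and there are at most $\min(K,x^2/\delta_0^2)$ of them. Since $K/A\leq KA^{-1/2}\leq B$, the variance is also at most $B\min(1,x^2)$. Summing over the variables proves the lemma. $\square$

Split each class into two nearly equal parts. Obtain pilots from the first parts by soft thresholding the differences of sample means. For a $N_p(\theta,\sigma^2I)$ observation, thresholding at $\sigma(2\log p)^{1/2}$ has risk at most $(2\log p+1)(1+\|\theta\|_0)\sigma^2$ (Donoho & Johnstone, 1994, Theorem 1). Corollary 1, applied to the second parts, then gives a coherent estimator with
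$$
E\|\hat\beta_e-\beta_e\|^2\leq C(1+s_e)\lambda^2,\qquad \lambda^2=L/m .
$$
Apply Lemma A2 conditionally on the data, with $b_k=\hat\beta_k/\lambda$. We have $t_e\leq1+s_e+\|\hat\beta_e-\beta_e\|^2/\lambda^2$, so $Et_e\leq C(1+s_e)$. The coherent estimator $\lambda\tilde b_e$ therefore satisfies (7) and (8) with $CA$ and $CB$. $\square$

## References

Achlioptas, D. & McSherry, F. (2007). Fast computation of low-rank matrix approximations. *J. Assoc. Comp. Mach.* **54**, article 9.

Bickel, P. J. & Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* **31**, 1033–53.

Bousquet, O., Braverman, M., Efremenko, K., Kol, G. & Moran, S. (2021). Statistically near-optimal hypothesis selection. arXiv:2108.07880.

Bousquet, O., Kane, D. & Moran, S. (2019). The optimal approximation factor in density estimation. In *Proc. 32nd Conf. Learning Theory*.

Cai, T. & Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. *J. Am. Statist. Assoc.* **106**, 1566–77.

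Cai, T. T. & Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. R. Statist. Soc.* B **81**, 675–705.

Cesa-Bianchi, N., Mansour, Y. & Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Mach. Learn.* **66**, 321–52.

Chernov, A. & Vovk, V. (2009). Prediction with expert evaluators' advice. In *Proc. 20th Int. Conf. Algorithmic Learning Theory*.

Donoho, D. L. & Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–55.

Fang, E. X., Mei, Y., Shi, Y., Xu, Q. & Zhao, T. (2023). Pivotal estimation of linear discriminant analysis in high dimensions. arXiv:2309.09831.

Freund, Y., Schapire, R. E., Singer, Y. & Warmuth, M. K. (1997). Using and combining predictors that specialize. In *Proc. 29th ACM Symp. Theory of Computing*.

Gaynanova, I. (2020). Prediction and estimation consistency of sparse multi-class penalized optimal scoring. *Bernoulli* **26**, 286–322.

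Guo, J. (2010). Simultaneous variable selection and class fusion for high-dimensional linear discriminant analysis. *Biostatistics* **11**, 599–608.

Hastie, T. & Tibshirani, R. (1998). Classification by pairwise coupling. *Ann. Statist.* **26**, 451–71.

Juditsky, A., Rigollet, P. & Tsybakov, A. B. (2008). Learning by mirror averaging. *Ann. Statist.* **36**, 2183–206.

Li, X. & Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.

Mai, Q., Yang, Y. & Zou, H. (2019). Multiclass sparse discriminant analysis. *Statist. Sinica* **29**, 97–111.

Pan, R., Wang, H. & Li, R. (2016). Ultrahigh-dimensional multiclass linear discriminant analysis by pairwise sure independence screening. *J. Am. Statist. Assoc.* **111**, 169–79.

Raskutti, G., Wainwright, M. J. & Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* **11**, 2241–59.

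Raskutti, G., Wainwright, M. J. & Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Info. Theory* **57**, 6976–94.

Xu, P., Zhu, J., Zhu, L. & Li, Y. (2015). Covariance-enhanced discriminant analysis. *Biometrika* **102**, 33–45.
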